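# A 4-Approximation for Perfectly Balanced k-Center and a 5-Approximation for Balanced k-Supplier with Soft Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The balanced $k$-center problem asks for $k$ centers of capacity $L$ that serve a set of points within the smallest possible radius. The best known polynomial-time approximation factors, due to Khuller and Sussmann, are 5 for soft capacities and 6 for hard capacities. We give a polynomial-time 4-approximation for *perfectly balanced* instances, in which the total weight is $kL$ and all clusters must therefore have equal size. On unweighted inputs the centers are distinct, so the factor also holds for hard capacities. For perfectly balanced instances with soft capacities in doubling metrics, this yields $(4+\varepsilon)$-approximations in the massively parallel and streaming models. We also prove two results for soft capacities and arbitrary total weight. The first is a polynomial-time 5-approximation for balanced $k$-supplier, improving on the factor 7. The second is that a strengthened linear relaxation of balanced $k$-center has integrality gap at most 4. The latter proof does not give a polynomial-time algorithm, but it shows that distinguishing radius at most $r$ from radius greater than $4r$ is not NP-hard unless NP = coNP.

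**Keywords** Balanced clustering; Capacitated $k$-center; $k$-supplier; Approximation algorithms; Integrality gap.

## 1 Introduction

Many applications of clustering limit the size of a cluster. In the *balanced* (or *uniformly capacitated*) *$k$-center* problem, we open $k$ centers at input points and assign at most $L$ units of demand to each, minimizing the longest assignment. Capacities are *soft* if several centers may share a location, and *hard* otherwise. In the *$k$-supplier* version, centers must be opened at a separate set of sites. We call an instance *perfectly balanced* if its total demand is exactly $kL$. For unit demands, this is the problem of dividing the points into $k$ clusters of equal size.

Mirjalali and Zarrabi-Zadeh [15] studied balanced $k$-center in the massively parallel computation (MPC) and streaming models. They showed that, in doubling metrics, a sequential $\alpha$-approximation gives an $(\alpha+\varepsilon)$-approximation in both models. Their factor $5+\varepsilon$ is thus determined by the sequential factor $\alpha=5$, which dates from the 1990s. This paper addresses the sequential problem.

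**Related work.** Bar-Ilan et al. [2] introduced balanced $k$-center and gave a 10-approximation. Khuller and Sussmann [11] obtained the factors 5 for soft and 6 for hard capacities. We know of no better polynomial-time factor, even for perfectly balanced instances. Better factors are available in time exponential in $k$ [5, 7]. For capacitated $k$-supplier, the best factors known to us are 11 for arbitrary capacities [1] and 7 for uniform capacities (see [6]). Unless P = NP, no factor below 2 is possible for $k$-center, and none below 3 for $k$-supplier, even without capacities [10].

The standard linear relaxation has an unbounded integrality gap. Cygan et al. [4] made the gap constant by treating each connected component of the threshold graph separately. An et al. [1] obtained a 9-approximation for arbitrary capacities in this way, and asked whether stronger preprocessing or stronger relaxations lead to better factors.

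**Our results.** All results concern uniform capacities and allow no violation of $k$ or $L$.

- For perfectly balanced $k$-center in any metric space, we give a combinatorial polynomial-time 4-approximation (Theorem 4). It applies to weighted inputs with soft capacities, and to unweighted inputs with soft or hard capacities. For perfectly balanced instances with soft capacities, it improves the MPC and streaming factors of [15] in doubling metrics from $5+\varepsilon$ to $4+\varepsilon$ (Corollary 5).
- For balanced $k$-supplier with soft capacities and arbitrary total weight, we give a polynomial-time 5-approximation (Theorem 7).
- For balanced $k$-center with soft capacities and arbitrary total weight, we prove that a relaxation with exponentially many constraints has integrality gap at most 4 (Theorem 9). Hence no gap reduction can show that the factor 5 is optimal, unless NP = coNP (Corollary 10). We do not obtain a polynomial-time 4-approximation for these general instances.

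Like [1, 11], we arrange neighborhoods in a tree. There, leftover demand or fractional openings are passed along tree edges until they can be rounded. We instead let a center borrow demand from its parent, and we choose the number of centers at each node by a minimum cut computation. The ability to borrow gives each group of non-root centers a full cluster of surplus. This surplus pays for all rounding losses.

Several ingredients have earlier sources. Our tree is built by a depth-first recursion resembling Gyárfás's path argument [9]. The sums of rounded-down values that certify our solutions resemble those in Lovász's theory of matroid matching [14]. Our linear inequalities are analogues of the rounded capacity inequalities of vehicle routing [12]. We use them in the round-or-cut framework [3], which Li [13] applied to capacitated $k$-median.

## 2 Preliminaries

For a function $a$ on a finite set, $a(X)$ denotes $\sum_{x\in X}a(x)$. For indexed sets $R_j$, we write $R(J)=\bigcup_{j\in J}R_j$. Sizes and subsets of multisets respect multiplicities.

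### 2.1 Balanced Clustering

An instance consists of a set $S$ of points with positive integer weights $w$, a set $F$ of sites, a metric $d$ on $S\cup F$, and positive integers $k$ and $L$ with $w(S)\le kL$. A solution is a multiset of $k$ sites, called centers, together with an integral assignment of all the weight in which each center receives at most $L$ units. The weight of a point may be split among centers. The cost is the largest distance over which weight is assigned, and OPT is the minimum cost.

This is the balanced $k$-supplier problem with soft capacities. Balanced $k$-center is the case $F=S$. Note that OPT is one of the distances between $S$ and $F$. Polynomial time means polynomial in $k$ and the input length.

### 2.2 Flows and Cuts

We use the following form of Hall's theorem. Suppose that the elements of a finite set have integer supplies, and that each index $j$ requests an integer amount $b_j\ge 0$ from a subset $R_j$. All requests can be met integrally if and only if, for every index set $J$, the supply in $R(J)$ is at least $b(J)$. A maximum flow computation finds either an allocation or a violating set $J$.

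Similarly, for non-negative weights $\mu$ and a fixed set $Y$, the minimum of $\mu(Y\cup R(J))-b(J)$ over all $J$ can be found by one minimum cut computation.

## 3 A Packing Algorithm for Set Families

Let $\Omega$ be a finite set with non-negative rational weights $\mu$, and let $\mathcal B$ be a family of subsets of $\Omega$. We want to pack many bundles of weight one, each drawn from a few overlapping layers of sets. In Section 4, the weights are demands. In Section 5, they are fractional openings of sites.

For $U\subseteq\Omega$, define
$$\mathcal B[U]=\{B\cap U : B\in\mathcal B,\ \mu(B\cap U)\ge 1\}.$$
Call two members of $\mathcal B[U]$ adjacent if they intersect. A *piece* of $U$ is the union of the sets in one connected component. Distinct pieces are disjoint. If $U'$ is a piece, then $\mathcal B[U']$ is exactly the corresponding component, so it is connected and covers $U'$.

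We build a rooted forest by calling Algorithm 1 on each piece $U$ of $\Omega$, with an arbitrary $c\in U$.

---
**Algorithm 1** Grow$(U,c)$

1. Create a node $x$, and set $c_x\leftarrow c$.
2. Choose $B\in\mathcal B[U]$ containing $c$.
3. Starting from $P_x=\{c\}$, add elements of $B$ one at a time until $\mu(P_x)\ge1$.
4. Let $W_x$ be the union of the sets in $\mathcal B[U]$ that intersect $P_x$.
5. For each piece $U'$ of $U\setminus P_x$, choose $c'\in U'\cap W_x$ and make Grow$(U',c')$ a child of $x$.
6. Return $x$.
---

**Lemma 1.** *The forest is well defined and is built in polynomial time. Every node satisfies $c_x\in P_x\subseteq W_x$, and the following hold.*

1. *If $x'$ is a proper descendant of $x$, then $W_{x'}\cap P_x=\emptyset$.*
2. *If neither of two distinct nodes $x,x'$ is an ancestor of the other, then $W_x\cap W_{x'}=\emptyset$.*
3. *If $Q\subseteq B\in\mathcal B$ and $\mu(Q)\ge1$, then some node $x$ satisfies $Q\cap P_x\ne\emptyset$ and $Q\subseteq W_x$.*
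4. *Suppose $\Omega$ lies in a metric space and all sets in $\mathcal B$ have diameter at most $2r$. Then every element of $P_x$ is within $4r$ of every element of $W_x$. Moreover, if $x$ has parent $p$, then $c_x$ is within $4r$ of every element of $P_p$.*

*Proof.* We first show that $c'$ exists in line 5. Suppose $U'\cap W_x=\emptyset$. A set in $\mathcal B[U]$ that meets $U'$ cannot meet $P_x$, since it would then lie in $W_x$. It therefore belongs to $\mathcal B[U\setminus P_x]$ and lies in $U'$. As $\mathcal B[U]$ is connected and covers $U$, we get $U=U'$, a contradiction.

A call uses only elements of its own piece, and passes disjoint subsets of $U\setminus P_x$ to its children. This proves (1) and (2). In particular, the sets $P_x$ are disjoint, so there are at most $|\Omega|$ nodes.

For (3), note that $Q$ lies in a piece of $\Omega$. Consider a call with $Q\subseteq U$. If $Q$ misses $P_x$, then $B\cap(U\setminus P_x)$ has weight at least one, so $Q$ lies in the piece of a child. Descending in this way, we reach a node where $Q$ meets $P_x$. At that node, $Q\subseteq B\cap U\subseteq W_x$.

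For (4), every element of $W_x$ is within $2r$ of some element of $P_x$, and $P_x$ has diameter at most $2r$. This gives the first assertion. The second follows from the first, because $c_x\in W_p$. □

Define the *range* of a node $x$ with parent $p$ as $R_x=W_x\cup P_p$. For a root, set $R_x=W_x$. Algorithm 2 chooses the number $z_x$ of bundles to be drawn from $R_x$. Its parameter $u$, a positive integer or $\infty$, is needed only for hard capacities.

---
**Algorithm 2** Multiplicities$(u)$

For each node $x$, processing children before parents:

1. Let $s_x$ be the minimum of $\mu(W_x\cup R(T))-z(T)$ over all sets $T$ of proper descendants of $x$.
2. Set $z_x\leftarrow\min\{u,\lfloor s_x\rfloor\}$.
---

**Lemma 2.** *Every node set $T$ satisfies $\mu(R(T))\ge z(T)$. If $T$ is nonempty and contains no root, then $\mu(R(T))\ge z(T)+1$.*

*Proof.* Let $x_1,\dots,x_t$ be the nodes of $T$ with no proper ancestor in $T$. Let $T_i$ consist of the proper descendants of $x_i$ in $T$, and put $Y_i=W_{x_i}\cup R(T_i)$. By the choice of $z_{x_i}$,
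$$\mu(Y_i)\ge z_{x_i}+z(T_i).$$
The set $Y_i$ is covered by the sets $W_x$ in the subtree of $x_i$. By Lemma 1(2), the sets $Y_i$ are therefore disjoint subsets of $R(T)$. Summing proves the first claim.

For the second claim, let $p$ be the parent of $x_1$. Every node in the subtree of any $x_i$ is either a proper descendant of $p$ or incomparable with $p$. By Lemma 1(1) and (2), $P_p$ is disjoint from every $Y_i$. It lies in $R(T)$ and has weight at least one. □

Applying the first claim to nodes already processed shows that every $s_x$ is non-negative. Hence $z\ge 0$, and Algorithm 2 runs in polynomial time by Section 2.2. The next lemma shows that its greedy choices produce enough bundles.

**Lemma 3.** *In polynomial time, we can find a node set $X$ and a partition $\Pi$ of the remaining nodes such that*
$$u|X|+\sum_{J\in\Pi}\lfloor\mu(W(J))\rfloor\ \le\ \sum_x z_x. \tag{1}$$
*If $u=\infty$, then $X$ is empty and the first term is omitted.*

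*Proof.* It suffices to treat one tree. Number its nodes $x_1,\dots,x_m$ so that parents precede children. For $0\le i\le m$ and $Y\subseteq\Omega$, define
$$g_i(Y)=\min_{T\subseteq\{x_{i+1},\dots,x_m\}}\big(\mu(Y\cup R(T))-z(T)\big).$$
Each value is computable by a minimum cut, and $g_m=\mu$. The function $g_i$ is monotone. It is also submodular. Indeed, if $T$ and $T'$ attain the minima for $Y$ and $Y'$, then using $T\cup T'$ for $Y\cup Y'$ and $T\cap T'$ for $Y\cap Y'$ gives
$$g_i(Y\cup Y')+g_i(Y\cap Y')\le g_i(Y)+g_i(Y').$$

We insert the nodes in order. After $i$ insertions, $X$ and the parts of $\Pi$ partition $\{x_1,\dots,x_i\}$, and we maintain
$$u|X|+\sum_{J\in\Pi}\lfloor g_i(W(J))\rfloor\le z_{x_1}+\dots+z_{x_i}. \tag{2}$$
This is trivial for $i=0$, and is inequality (1) for $i=m$.

To insert $x=x_i$, put $h(Y)=g_i(Y\cup R_x)-z_x$. Then
$$g_{i-1}(Y)=\min\{g_i(Y),h(Y)\}.$$
Call a current part $J$ *attached* if $h(W(J))<g_i(W(J))$. A part that is not attached contributes the same amount to (2) for $i-1$ and for $i$.

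- (No part is attached.) If $z_x=u$, add $x$ to $X$. Otherwise, create the part $\{x\}$. All proper descendants of $x$ come after it, so $g_i(W_x)\le s_x$. In both cases, the left side of (2) grows by at most $z_x$.

- (The attached parts are $J_1,\dots,J_t$, with $t\ge1$.) Here $i\ge2$, so none of $x_i,\dots,x_m$ is the root, and Lemma 2 gives $h(\emptyset)\ge1$. Since $h$ is monotone and submodular,
$$h(Y\cup Y')\le h(Y)+h(Y')-1$$
for all $Y,Y'$. Writing $J=J_1\cup\dots\cup J_t$, we get
$$h(W(J))\le\sum_{j=1}^t h(W(J_j))-(t-1)<\sum_{j=1}^t\lfloor h(W(J_j))\rfloor+1.$$
Replace the attached parts by the single part $J\cup\{x\}$. Because $W_x\subseteq R_x$, its contribution is
$$\lfloor g_i(W(J)\cup W_x)\rfloor\le z_x+\lfloor h(W(J))\rfloor\le z_x+\sum_{j=1}^t\lfloor g_{i-1}(W(J_j))\rfloor.$$

Thus (2) is preserved in both cases. □

## 4 Perfectly Balanced Clustering

In a perfectly balanced instance, every optimal cluster is full. This lets us compare the left side of (1) directly with $k$.

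**Theorem 4.** *There is a polynomial-time 4-approximation algorithm for weighted balanced $k$-center with soft capacities on instances with $w(S)=kL$. If all weights are one, it returns $k$ distinct centers, and is therefore also a 4-approximation for hard capacities.*

*Proof.* For each candidate radius $r$, apply Section 3 with $\Omega=S$ and $\mu=w/L$, taking $\mathcal B$ to be the balls of radius $r$ around the points of $S$. Use $u=L$ if all weights are one, and $u=\infty$ otherwise. Call $r$ *successful* if $\sum_x z_x=k$.

We first show that $r=\mathrm{OPT}$ is successful. Fix an optimal solution. Each of its centers receives exactly $L$ units. Hence the set $Q$ of points sending it weight lies in a ball of $\mathcal B$ and has $\mu(Q)\ge1$. By Lemma 1(3), we can charge this center to a node $x$ such that $Q\subseteq W_x$ and $Q\cap P_x\ne\emptyset$.

Take $X$ and $\Pi$ from Lemma 3. Centers charged to a part $J$ receive all their weight from $W(J)$, so there are at most $\lfloor\mu(W(J))\rfloor$ of them. The set $X$ can be nonempty only when all weights are one. In that case $|P_x|=L$ and the optimal clusters are disjoint, so at most $L=u$ centers are charged to any node. Inequality (1) now gives $k\le\sum_xz_x$. Conversely, Lemma 2 gives $\sum_xz_x\le\mu(S)=k$.

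Let $r\le\mathrm{OPT}$ be the smallest successful radius. By Lemma 2, $w(R(T))\ge Lz(T)$ for every node set $T$. Hall's theorem allocates exactly $Lz_x$ units from $R_x$ to each node $x$. This uses all $kL$ units. Open $z_x$ centers at $c_x$ and divide the allocation of $x$ equally among them. By Lemma 1(4), the cost is at most $4r$.

Finally, suppose all weights are one, and consider a node $x$ with $z_x\ge1$. If $x$ has a parent $p$, at most $L$ of its allocated points lie in $P_p$. Put all of these in one cluster. Center that cluster (or any one cluster, if $x$ is a root) at $c_x$. The other $z_x-1\le L-1$ clusters lie in $W_x$, so by Lemma 1(4) they can be centered at distinct points of $P_x\setminus\{c_x\}$. The sets $P_x$ are disjoint, so all $k$ centers are distinct. The optimum with hard capacities is at least OPT, which proves the last assertion. □

**Corollary 5.** *Fix $\varepsilon>0$ and a bound on the doubling dimension. For perfectly balanced $k$-center with soft capacities on $n$ points, a $(4+\varepsilon)$-approximation can be computed in two MPC rounds with $O(k)$ average communication per machine. Centers achieving this factor can also be computed in one streaming pass that stores $O(k\operatorname{polylog}n)$ weighted points. In both models, the final sequential computation takes time and space polynomial in $k$ and the size of the collected summary.*

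*Proof.* For every fixed $\delta>0$, the algorithms of [15, Theorems 8 and 13] construct a $\delta$-coreset within these bounds. This is a weighted subset obtained by moving the weight of each point a distance of at most $\delta\cdot\mathrm{OPT}$. By [15, Theorem 1], an $\alpha$-approximation on the coreset gives a $((2\delta+1)\alpha+\delta)$-approximation on the input. Moving weight preserves its total, so the coreset is perfectly balanced. Apply Theorem 4, with $\alpha=4$ and $\delta=\varepsilon/9$. □

## 5 Balanced k-Supplier

We now allow any total weight $w(S)\le kL$. Optimal clusters need not be full, so we pack fractional centers instead of demand.

Fix a radius $r$. For $p\in S$, let $B(p)$ be the set of sites within distance $r$ of $p$, and put $B(A)=\bigcup_{p\in A}B(p)$. Consider the following system in variables $y\in\mathbb R^F$:
$$y\ge0,\qquad y(F)\le k,\qquad y(B(A))\ge\left\lceil\frac{w(A)}L\right\rceil\quad\text{for all }A\subseteq S. \tag{3}$$
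If $\mathrm{OPT}\le r$, the multiplicities of the optimal centers satisfy (3).

Fix $y\ge0$ with $y(F)\le k$, and a number $\beta>0$. For a multiset $T$ of sites, let $\Gamma(T)$ be the set of sites within distance $\beta r$ of some member of $T$.

**Definition 1.** *A* $\beta$-packing *for $A\subseteq S$ is a multiset $Z$ of at least $w(A)/L$ sites such that*
$$y(\Gamma(T)\cap B(A))\ge|T|\qquad\text{for all }T\subseteq Z.$$

A packing need not be able to serve $A$. Nevertheless, repeatedly finding packings leads to a solution of the whole instance.

---
**Algorithm 3** Clustering from Packings

1. Set $C\leftarrow\emptyset$.
2. For $A\subseteq S$, let $C_A$ denote the members of $C$ within distance $(\beta+1)r$ of $A$.
3. While some $A$ satisfies $w(A)>L|C_A|$, replace $C_A$ by a $\beta$-packing for $A$.
4. Return $C$ and an assignment of cost at most $(\beta+1)r$.
---

**Lemma 6.** *If every requested packing is supplied, Algorithm 3 stops after at most $k$ replacements and returns a solution of cost at most $(\beta+1)r$ with at most $k$ centers. Apart from finding the packings, it runs in polynomial time.*

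*Proof.* We maintain the invariant that $y(\Gamma(T))\ge|T|$ for all $T\subseteq C$.

Consider a replacement. A retained center is farther than $(\beta+1)r$ from $A$, and hence farther than $\beta r$ from $B(A)$. Split a sub-multiset $T$ of the new $C$ into its retained members $T_1$ and its new members $T_2$. Then $\Gamma(T_1)$ is disjoint from $B(A)$, so
$$y(\Gamma(T))\ge y(\Gamma(T_1))+y(\Gamma(T_2)\cap B(A))\ge|T|.$$

The invariant implies $|C|\le y(F)\le k$. Each replacement increases $|C|$, since the packing has at least $w(A)/L>|C_A|$ members. By Hall's theorem, a maximum flow computation finds either the set in line 3 or the assignment in line 4. □

**Theorem 7.** *There is a polynomial-time 5-approximation algorithm for weighted balanced $k$-supplier with soft capacities.*

*Proof.* We describe a polynomial-time procedure that, given a rational vector $y$, returns either a solution of cost at most $5r$ or an inequality of (3) violated by $y$.

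First check that $y\ge0$, that $y(F)\le k$, and that (3) holds for all singletons. Then run Algorithm 3 with $\beta=4$. When a packing for $A$ is requested, apply Section 3 with
$$\Omega=B(A),\qquad\mu=y,\qquad\mathcal B=\{B(p):p\in A\},\qquad u=\infty.$$
Each set $B(p)$ has weight at least one and diameter at most $2r$. Let $Z$ contain $z_x$ copies of the site $c_x$ for each node $x$. Every range $R_x$ lies in $B(A)$, and by Lemma 1(4) it lies within distance $4r$ of $c_x$. Lemma 2 therefore gives the inequalities in Definition 1.

It remains to bound $|Z|$. By Lemma 1(3), each $p\in A$ has a node $x(p)$ with $B(p)\subseteq W_{x(p)}$. For each part $J$ given by Lemma 3, put $A_J=\{p\in A:x(p)\in J\}$. If some $A_J$ violates (3), return that inequality. Otherwise,
$$|Z|\ge\sum_{J}\lfloor y(W(J))\rfloor\ge\sum_J\lfloor y(B(A_J))\rfloor\ge\sum_J\left\lceil\frac{w(A_J)}L\right\rceil\ge\frac{w(A)}L.$$
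So $Z$ is a 4-packing, and Lemma 6 completes the procedure.

For a system whose inequalities have polynomial encoding length, the ellipsoid method decides feasibility with polynomially many separation queries, each of polynomial size [8]. Run it on (3) with our procedure as the oracle, and stop as soon as a solution is returned. Every inequality returned belongs to (3). Hence, if (3) is feasible, we obtain a solution of cost at most $5r$. Trying all candidate radii and keeping the best solution proves the theorem. □

## 6 Integrality Gap for Balanced k-Center

When $F=S$, centers may also be opened at demand points. We show that 3-packings then always exist. Throughout this section, $y$ is a solution of (3).

Let $H$ be the graph on $S$ in which distinct points $p,q$ are adjacent if $B(p)\cap B(q)\ne\emptyset$. For a multiset $T$ of vertices of $U\subseteq S$, let $N_U[T]$ be its closed neighborhood in $H[U]$. Two sets are *separated* if they are disjoint and no edge joins them.

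Put $f(X)=y(B(X))$. This function is monotone, submodular, and additive on separated sets, and it is at least one on every nonempty set. Define
$$\rho(X)=\min_{\Pi}\sum_{M\in\Pi}\lfloor f(M)\rfloor,$$
where $\Pi$ ranges over the partitions of $X$. The function $\rho$ is monotone and subadditive, and (3) gives
$$\rho(X)\ge w(X)/L. \tag{4}$$
Splitting a part into its connected components does not increase the sum. Thus the minimum is attained by a partition into connected parts.

In the next lemma, property (a) is the surplus property of Lemma 2, and property (b) carries the induction.

**Lemma 8.** *Let $H[U]$ be connected, let $K\subseteq U$, and let $t$ be an integer with $\rho(K)\le t<\rho(U)$. There is a multiset $Z$ of $t$ vertices of $U$ with the following properties.*

*(a) Every nonempty $T\subseteq Z$ satisfies $f(N_U[T])\ge|T|+1$.*

*(b) For every $T\subseteq Z$ and every $Y$ with $N_U[T]\subseteq Y\subseteq S$, there is a set $Y'$ with $Y\subseteq Y'\subseteq S$ such that*
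$$\lfloor f(Y')\rfloor+\rho(K\setminus Y')\le\lfloor f(Y)\rfloor+t-|T|.$$

*Proof.* We use induction on $t$, for all $U$ and $K$ simultaneously. If $t=0$, then $K$ is empty, and $Z=\emptyset$ works.

Let $t\ge1$. Enlarging $K$ only strengthens (b), so assume that $K$ is a maximal subset of $U$ with $\rho(K)\le t$. Then $K\ne U$. For any $Z$ satisfying (b) and any $T\subseteq Z$, we have
$$N_U[T]\not\subseteq K\quad\Longrightarrow\quad f(N_U[T])\ge|T|+1. \tag{5}$$
Indeed, for $Y=N_U[T]$, the maximality of $K$ and property (b) give
$$t+1\le\rho(K\cup Y)\le\lfloor f(Y')\rfloor+\rho(K\setminus Y')\le\lfloor f(Y)\rfloor+t-|T|.$$

*Case 1: $\rho(K)<t$.* Apply induction to $(U,K,t-1)$, and add one vertex of $U\setminus K$ to the resulting multiset. Property (b) follows by deleting the new copy from $T$, if present, and using the inductive bound. Property (a) follows from induction if $T$ avoids the new copy, and from (5) otherwise.

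*Case 2: $\rho(K)=t$.* The set $K$ is nonempty, so some $v\in K$ has a neighbor in $U\setminus K$. Among the optimal partitions of $K$ into connected parts, choose one in which the part $M$ containing $v$ is largest. Put $q=\lfloor f(M)\rfloor\ge1$. By optimality,
$$\rho(M)=q,\qquad\rho(K\setminus M)=t-q.$$
The set $M_0=M\setminus N_M[v]$ is separated from $\{v\}$. Hence $f(M_0)\le f(M)-1$, and so $\rho(M_0)\le q-1$.

Apply induction to $(M,M_0,q-1)$ to obtain $Z_1$, and to $(U,K\setminus M,t-q)$ to obtain $Z_2$. Let $Z$ be the multiset sum of $\{v\}$, $Z_1$ and $Z_2$. For $T\subseteq Z$, write $T_0,T_1,T_2$ for the corresponding three portions of $T$.

We first prove (b). Given $Y\supseteq N_U[T]$, we find $Y_1\supseteq Y$ such that
$$\lfloor f(Y_1)\rfloor+\rho(M\setminus Y_1)\le\lfloor f(Y)\rfloor+q-|T_0|-|T_1|. \tag{6}$$

- If $T_0=\{v\}$, then $Y$ contains $M\setminus M_0$, and (6) follows from property (b) of $Z_1$.
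- If $T_0=T_1=\emptyset$, take $Y_1=Y$.
- If $T_0=\emptyset$ and $T_1\ne\emptyset$, take $Y_1=Y\cup M$. Property (a) of $Z_1$ gives $f(Y\cap M)\ge|T_1|+1$. By submodularity,
$$f(Y_1)\le f(Y)+f(M)-|T_1|-1\le f(Y)+q-|T_1|.$$

Now apply property (b) of $Z_2$ to $T_2$ and $Y_1$, obtaining $Y'\supseteq Y_1$. Add its inequality to (6), and use
$$\rho(K\setminus Y')\le\rho(M\setminus Y_1)+\rho((K\setminus M)\setminus Y').$$
This proves (b) for $Z$.

To prove (a), let $T$ be nonempty, put $Y=N_U[T]$, and suppose that $f(Y)<|T|+1$. By (5), $Y\subseteq K$. Since $v$ has a neighbor in $U\setminus K$, we have $T_0=\emptyset$. Both $T_1$ and $T_2$ are nonempty, as otherwise property (a) of $Z_1$ or $Z_2$ would be violated. The construction above therefore gives a set $Y'\supseteq Y\cup M$ with
$$\lfloor f(Y')\rfloor+\rho(K\setminus Y')\le t.$$
The components of $H[Y'\cap K]$, together with an optimal partition of $K\setminus Y'$ into connected parts, thus form an optimal partition of $K$. By the choice of $M$, the component containing $M$ is $M$ itself.

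For each $c\in T_2$, the connected set $N_U[c]$ lies in $Y'\cap K$. It is therefore either contained in $M$ or separated from $M$. If it were contained in $M$, property (b) of $Z_2$, applied to $\{c\}$ and the set $M$, would give
$$\rho(K)\le q+(t-q)-1<t.$$
Hence $N_U[T_2]$ is separated from $M$, and
$$f(Y)\ge f(N_M[T_1])+f(N_U[T_2])\ge|T|+2.$$
This contradiction proves (a). □

**Theorem 9.** *For every instance of weighted balanced $k$-center with soft capacities, if system (3) is feasible for radius $r$, then $\mathrm{OPT}\le4r$.*

*Proof.* By Lemma 6, it suffices to show that every $A\subseteq S$ has a 3-packing.

For each component $U$ of $H[A]$, apply Lemma 8 with $K=\emptyset$ and $t=\rho(U)-1$, and add one arbitrary vertex of $U$. The resulting multiset has $\rho(U)$ members. Each sub-multiset $T$ satisfies $f(N_U[T])\ge|T|$. This is immediate if $|T|\le1$, and otherwise follows from (a) after deleting the added copy, if present.

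Let $Z$ be the union of these multisets. By (4), $|Z|\ge w(A)/L$. The components are separated, so $f(N_A[T])\ge|T|$ for all $T\subseteq Z$. Adjacent points are within distance $2r$, so every site of $B(N_A[T])$ lies in $B(A)$ and within distance $3r$ of $T$. Thus $Z$ is a 3-packing. □

The proof uses optimal partitions for $\rho$, which we do not know how to compute efficiently. It still limits what hardness reductions can achieve.

**Corollary 10.** *For weighted balanced $k$-center with soft capacities, distinguishing $\mathrm{OPT}\le r$ from $\mathrm{OPT}>4r$ is not NP-hard under polynomial-time many-one reductions, unless NP = coNP.*

*Proof.* If (3) is infeasible, then by Helly's theorem some $|S|+1$ or fewer of its inequalities are already infeasible. Such a subsystem can be checked in polynomial time, so feasibility of (3) is in coNP. The system is feasible when $\mathrm{OPT}\le r$, and by Theorem 9 it is infeasible when $\mathrm{OPT}>4r$. A reduction of the stated kind would therefore place an NP-complete language in coNP. □

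## 7 Conclusion

One packing algorithm gives both a 4-approximation for perfectly balanced $k$-center and a 5-approximation for balanced $k$-supplier with soft capacities. It is applied to the demands in the first case and to a fractional solution in the second.

For balanced $k$-center with soft capacities and $w(S)<kL$, we proved an integrality gap of at most 4, but the best polynomial-time factor remains 5. To close this gap, it would suffice to find, in polynomial time, either a 3-packing for a given set or a violated inequality of (3). The proof of Theorem 7 would then give a 4-approximation for all instances with soft capacities.
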